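\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newcommand{\nrm}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bS}{\mathbb S}
\newcommand{\PP}{\mathbb P_m}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\Pb}{\mathrm P}
\newcommand{\Qb}{\mathrm Q}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda_m}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\range}{\mathrm{range}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\epf}{$\blacksquare$\medskip}

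\begin{document}

\title{On structures of matrix polynomials for which structured and unstructured backward errors are proportional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent{\bf Abstract.} For symmetric and skew-symmetric matrix polynomials, the structured backward error of an approximate eigenvalue in the Frobenius norm is known to be a fixed multiple, $1$ or $\sqrt2$, of the unstructured one. We ask which other structures have such a property. First, we characterize the complex linear structures for which the two errors are proportional at a given point, for any inner product norm on the structure. They are all assembled from spaces of full, symmetric, skew-symmetric and spin matrices. If the determinant has no repeated factor on the structure, then the values at that point are unitarily equivalent to block diagonal matrices with full and symmetric blocks. Next, for the Frobenius norm and complex structures imposed on each coefficient, we show that the constants which occur are exactly the square roots of the rationals in $[1,2)$ and all numbers $\geq\sqrt2$. Finally, when the determinant has no repeated factor, we show that proportionality either is confined to a real algebraic curve or holds at all but finitely many points. We find these points for $T$-even, $T$-odd and $T$-palindromic polynomials, and we classify the real linear structures for which the constant is $1$.}

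\medskip\noindent{\bf Keywords.} Structured matrix polynomial, structured backward error, pseudospectrum, distance to singularity, Jordan algebra.

\noindent{\bf AMS subject classifications.} 65F15, 15A18, 15A22, 17C20

\section{Introduction}
Let $\Pb(z):=\sum_{j=0}^m z^jA_j$, where $A_j\in\C^{n\times n}$, belong to a linear space $\bS$ of structured matrix polynomials. The backward error $\eta(\lam,\Pb)$ of $\lam\in\C$ is the size of the smallest perturbation that makes $\lam$ an eigenvalue of $\Pb$. It is obtained from one singular value of $\Pb(\lam)$. The structured backward error $\eta^\bS(\lam,\Pb)$ admits only perturbations from $\bS$, and in general it is the value of a nonconvex minimization problem (see \cite{GGPS,NP}). The sublevel sets of the two functions are the pseudospectra $\sigma_\epsilon(\Pb)$ and $\sigma^\bS_\epsilon(\Pb)$.

Adhikari and Alam \cite[Section 5]{AA} observed that, for the Frobenius norm, one function is sometimes an exact multiple of the other. They showed that $\sigma^\bS_\epsilon(\Pb)=\sigma_\epsilon(\Pb)$ for symmetric polynomials and $\sigma^\bS_\epsilon(\Pb)=\sigma_{\epsilon/\sqrt2}(\Pb)$ for skew-symmetric polynomials. The second identity holds on the unit circle for $T$-even and $T$-odd polynomials of odd degree, and the first holds on the real axis for Hermitian polynomials. They also transferred these identities to coefficients in certain Jordan and Lie algebras. This suggests the converse question.
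\begin{quote}
For which structures $\bS$, at which points $\lam$ and with which constants $c$ do we have $\eta^\bS(\lam,\Pb)=c\,\eta(\lam,\Pb)$ for all $\Pb\in\bS$?
\end{quote}

Most related work starts from a given structure. Equality in the spectral norm is known for several classes of matrices, including Toeplitz and Hankel matrices \cite{Gra,Rump}. Classes defined by a scalar product are treated in \cite{Kar}, and structured versions of the Eckart--Young theorem appear in \cite{LL}. Formulas and bounds for $\eta^\bS$ for Hermitian, alternating and palindromic polynomials are given in \cite{BKMS,PS}. The closest converse known to us is due to Pal and Tomar \cite{PT}, who characterize the subspaces whose structured singular value equals the spectral norm. There the perturbations are measured in the spectral norm, and the matrix being perturbed need not be structured. We are not aware of an earlier classification for the Frobenius norm. Our contribution is as follows.

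First, we answer the question at each point $\lam$ for every complex linear structure containing a polynomial that is nonsingular at $\lam$. Any inner product norm on $\bS$ is allowed, and no algebraic property of $\bS$ is assumed. Proportionality turns out to force a Jordan algebra structure, and the only building blocks are the four families in Table~\ref{tab1} (Theorem~\ref{main}). If $\Pb\mapsto\det\Pb(\lam)$ has no repeated factor, we obtain a unitary normal form with full and symmetric blocks (Theorem~\ref{simple}).

Second, we determine the possible constants for the Frobenius norm and complex structures imposed on each coefficient. The constant $\sqrt2$ of \cite{AA} is a threshold. Below it, $c$ occurs if and only if $c\geq1$ and $c^2$ is rational. From $\sqrt2$ on, every value occurs (Theorem~\ref{const}).

Third, we explain why some of the equalities in \cite{AA} are only partial. For a complex structure whose determinant has no repeated factor at some point, proportionality on an open set forces a block form independent of $\lam$. Otherwise proportionality is confined to a real algebraic curve (Theorem~\ref{dich}). We list all points of proportionality for $T$-even, $T$-odd and $T$-palindromic polynomials.

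Finally, we treat real linear structures, such as Hermitian and $H$-even polynomials, in the case $c=1$ (Theorem~\ref{real}). We do not classify real linear structures with $c>1$.

Some ingredients of the proofs are known. The minimal polynomial of a squared distance function is studied in \cite{OS}, and the use of polarization for rigidity goes back to Calabi \cite{Cal}. Involutions given by logarithmic gradients appear in \cite{EKP}. A linear space of matrices whose inverses form a linear space is known to be a Jordan algebra \cite{BES,DV,Jen}. Our main task is to derive these algebraic properties from a purely metric hypothesis.

The paper is organized as follows. Section~\ref{s2} fixes notation and describes the building blocks. Section~\ref{s3} contains the classification at a point and the possible constants. Section~\ref{s4} lets $\lam$ vary and treats partial equality of pseudospectra.

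\section{Structured matrix polynomials}\label{s2}
Let $\PP$ be the space of $n\times n$ matrix polynomials of degree at most $m$, with the Frobenius norm $\nrm{\Pb}:=(\sum_j\|A_j\|_F^2)^{1/2}$. A \emph{real (complex) structure} is a real (complex) subspace $\bS\subset\PP$. Set $\Lam:=[1,\lam,\ldots,\lam^m]^T$. For $\Pb\in\bS$ we have
\[
\eta(\lam,\Pb)=\frac{\smin(\Pb(\lam))}{\|\Lam\|_2},\qquad
\eta^\bS(\lam,\Pb):=\min\{\nrm{\Delta\Pb}:\Delta\Pb\in\bS,\ \det(\Pb+\Delta\Pb)(\lam)=0\}.
\]
Neither $\Pb$ nor $\Pb+\Delta\Pb$ is required to be regular. Let $D_\lam$ denote the form $\Pb\mapsto\det\Pb(\lam)$ on $\bS$. We call it \emph{square-free} if it is nonzero and has no repeated irreducible factor.

We say that $\bS$ is \emph{proportional at $\lam$ with constant $c$} if $D_\lam\neq0$ and $\eta^\bS(\lam,\Pb)=c\,\eta(\lam,\Pb)$ for all $\Pb\in\bS$. The second condition says that $\lam\in\sigma^\bS_\epsilon(\Pb)\Leftrightarrow\lam\in\sigma_{\epsilon/c}(\Pb)$ for all $\Pb\in\bS$ and $\epsilon>0$. We write $\Omega(\bS)$ for the set of such $\lam$ and $c(\lam)$ for the constant.

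Inner products are linear in the first argument. A \emph{co-isometry} is a linear map $\Pi$ between inner product spaces with $\Pi\Pi^*=I$. It satisfies $\dist(x,\Pi^{-1}(Z))=\dist(\Pi x,Z)$ for every nonempty set $Z$.

The \emph{elementary spaces} are listed in Table~\ref{tab1}. Each carries the norm $\|Y\|_F/\sqrt r$ and the Jordan product $\frac12(YJ^{-1}Z+ZJ^{-1}Y)$. Here $J$ is the standard symplectic matrix in the skew-symmetric case and $J=I$ otherwise.

\begin{table}[h]
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}\hline
{\bf type} & {\bf space $\J$} & $r$\\ \hline\hline
full & $\C^{k\times k}$ & $1$\\ \hline
symmetric & $\{Y\in\C^{k\times k}:Y^T=Y\}$ & $1$\\ \hline
skew-symmetric & $\{Y\in\C^{2k\times 2k}:Y^T=-Y\}$ & $2$\\ \hline
spin & $\spn_\C\{I,\Gamma_1,\ldots,\Gamma_k\}$, $k\geq2$ & $2^{\lfloor k/2\rfloor-1}$\\ \hline
\end{tabular}
\caption{\label{tab1} Elementary spaces. The $\Gamma_i$ are anticommuting Hermitian unitary matrices of size $2r$. The families overlap for small $k$.}
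\end{center}
\end{table}

\begin{lemma}\label{direct}
In an elementary space $\J$, the distance from $Y$ to the singular matrices of $\J$ is $\smin(Y)$.
\end{lemma}

\pf Every $Y\in\J$ is a sum $\sum s_iY_i$ with $s_i\geq0$, where the $Y_i\in\J$ are partial isometries of rank $r$ whose ranges, and whose row spaces, form orthogonal decompositions. For the first three types this is the singular value, Takagi or Youla decomposition. A spin matrix lies in the span of $I$ and two anticommuting Hermitian unitary real combinations of the $\Gamma_i$. That span is unitarily similar to $\{Z\otimes I_r:Z=Z^T\in\C^{2\times2}\}$, so the Takagi decomposition applies again.

It follows that the norm of $\J$ dominates the spectral norm, and so the distance is at least $\smin(Y)$. Deleting the smallest term attains this value. \epf

\begin{lemma}[Polarization]\label{pol}
Let $f$ be an irreducible polynomial of degree $d$ with zero set $X$. Let $g(x,\overline y)$ be a polynomial with $g(p,\overline p)=0$ for all $p$ in a nonempty relatively open subset of $X$. Then $g(p,\overline q)=0$ for all $p,q\in X$. If $\deg_xg<d$, then $g(\cdot,\overline q)=0$ for all $q\in X$. If in addition $\deg_{\overline y}g<d$, then $g=0$.
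\end{lemma}

\pf Let $\phi$ be a local holomorphic parametrization of $X$ inside the given subset. The power series $g(\phi(s),\overline{\phi(t)})$ in $s$ and $\overline t$ vanishes for $s=t$, so all its coefficients vanish. Nonempty open subsets of $X$ are Zariski dense, and a polynomial vanishing on $X$ is divisible by $f$. \epf

Let $E_{ij}$ denote the matrix units.

\begin{lemma}\label{five}
Let $\T\subset\C^{n\times n}$ be a real subspace that contains $E_{11},\ldots,E_{nn}$ and is closed under $Y\mapsto Y^H$ and $Y\mapsto Y^2$. Then there are unitary $U,W$ such that $U\T W$ is a block diagonal direct sum of spaces of five kinds: all complex, all complex symmetric, all real, all real symmetric, or all Hermitian matrices of some size.
\end{lemma}

\pf The space is closed under $YZ+ZY$, and hence under $YZY$. So it is the direct sum of spaces $K_iE_{ii}$, with $K_i\in\{\R,\C\}$, and $\{aE_{ij}+bE_{ji}:(a,b)\in L_{ij}\}$, with real subspaces $L_{ij}\subset\C^2$. If $(a,b)\in L_{ij}$, then $(\overline b,\overline a)\in L_{ij}$ and $ab\in K_i\cap K_j$. Also $K_iL_{ij}\subset L_{ij}$, and $L_{ij}L_{jk}\subset L_{ik}$ componentwise for distinct $i,j,k$.

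A nonzero $L_{ij}$ therefore contains a pair $(a,\pm\overline a)$ with $|a|=1$, and ``$i=j$ or $L_{ij}\neq0$'' is an equivalence relation. We may treat each class separately, so assume there is one class and $n\geq2$. Changing signs of columns and applying a diagonal unitary similarity preserve the hypotheses. By these operations we arrange that $(1,1)\in L_{1j}$ for all $j$. The product rule then shows that the $L_{ij}$, $i<j$, all equal one space $L\ni(1,1)$.

If some $K_i=\C$, then $L$ is $\C(1,1)$ or $\C^2$, and every $K_j=\C$. Otherwise $ab$ is real on $L$. Writing the elements of $L$ as $(x+y,x-y)$ and using $(1,1)\in L$, we find that $x$ and $y^2$ are real. So $y$ ranges over $\{0\}$, $\R$ or $i\R$. These are the five cases. \epf

We also need the following classical facts. A finite-dimensional real unital Jordan algebra $E$ is \emph{Euclidean} if it has an inner product with $\inp{x\circ y}{w}=\inp{y}{x\circ w}$. It is then a direct sum of simple ones. It has a determinant $\det_E$, a polynomial that is multiplicative over direct summands and whose zeros in the complexification are the noninvertible elements. With $e$ the unit, $\det_E(e+ty)=1+t\,\mathrm{tr}_E(y)+O(t^2)$. If $d=\deg\det_E$, there are orthogonal idempotents $c_1,\ldots,c_d$ with sum $e$ and $\det_E(\sum t_ic_i)=\prod t_i$. See \cite[Chapters II--V]{FK}.

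\begin{theorem}[Jordan--von Neumann--Wigner \cite{JNW}, Albert \cite{Alb}]\label{jnw}
A simple Euclidean Jordan algebra is isomorphic to the Hermitian $k\times k$ matrices over the reals, the complex numbers or the quaternions, to $\spn_\R\{I,\Gamma_1,\ldots,\Gamma_k\}$, or to the Hermitian $3\times3$ matrices over the octonions. The last algebra has no injective Jordan homomorphism into an associative algebra. $\blacksquare$
\end{theorem}

The complexifications of the first four families, with the inner product extending $\mathrm{tr}_E(y\circ w)$, are the elementary spaces. In the quaternion case one uses the complex $2k\times2k$ representation and multiplies by $J$.

\section{Proportional backward errors}\label{s3}
In the next two theorems, the norm that defines $\eta^\bS$ may be any norm on $\bS$ given by a complex inner product.

\begin{theorem}\label{main}
Let $\bS$ be a complex structure and $\lam\in\C$, with $D_\lam\neq0$. Then $\bS$ is proportional at $\lam$ with constant $c$ if and only if there are elementary spaces $\J_1,\ldots,\J_\ell$ and co-isometries $\Pi_j:\bS\to\J_j$ such that
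\begin{equation}\label{minform}
c\,\eta(\lam,\Pb)=\min_j\smin(\Pi_j\Pb)\quad\mbox{for all }\Pb\in\bS.
\end{equation}
In that case they can be chosen so that
\[
\Pb(\lam)=B\,\diag\big(\rho_1(\Pi_1\Pb),\ldots,\rho_\ell(\Pi_\ell\Pb)\big)\,B'\quad\mbox{for all }\Pb\in\bS,
\]
where $B,B'$ are fixed nonsingular matrices and each $\rho_j$ is a unital Jordan homomorphism of $\J_j$ into a matrix algebra.
\end{theorem}

\begin{theorem}\label{simple}
Let $\bS$ be a complex structure and suppose that $D_\lam$ is square-free. Then $\bS$ is proportional at $\lam$ with constant $c$ if and only if there are unitary $U,W$ and co-isometries $\Pi_j$ from $\bS$ onto elementary spaces of full or symmetric type such that
\[
\frac{c}{\|\Lam\|_2}\,\Pb(\lam)=U\,\diag(\Pi_1\Pb,\ldots,\Pi_\ell\Pb)\,W\quad\mbox{for all }\Pb\in\bS.
\]
\end{theorem}

Sufficiency is immediate in both theorems. If (\ref{minform}) holds, then $\Pb(\lam)$ is singular exactly when some $\Pi_j\Pb$ is singular. Lemma~\ref{direct} then gives $\eta^\bS(\lam,\Pb)=\min_j\smin(\Pi_j\Pb)$.

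For necessity, write $V$ for the inner product space $\bS$ and $x,y,w$ for its elements. Define the linear map $M:V\to\C^{n\times n}$ by $M(\Pb):=c\,\Pb(\lam)/\|\Lam\|_2$, and set $\Sigma:=\{x:\det M(x)=0\}$. Our hypothesis becomes
\begin{equation}\label{EY}
\smin(M(x))=\dist(x,\Sigma)\quad\mbox{for all }x\in V.
\end{equation}

Fix an irreducible factor $f$ of $\det M$, of degree $d$ and with zero set $X$. Define $\nu(x)\in V$ by $\partial_yf(x)=\inp{y}{\nu(x)}$, so that $\nu$ is a polynomial in $\overline x$. Let $X^\circ$ be the set of points of $X$ at which $\nu\neq0$ and no other irreducible factor vanishes. Set
\[
V_f:=\spn\{\nu(p):p\in X\},\qquad \iota(x):=\nu(x)/\overline{f(x)},
\]
and let $\pi$ be the orthogonal projector onto $V_f$. If $y\perp V_f$, then $\partial_yf$ vanishes on $X$ and has degree less than $d$, so it is zero. Hence $f(x)=f(\pi x)$ and $\nu(x)=\nu(\pi x)\in V_f$ for all $x$. \emph{Generic} will mean outside the zero set of a nonzero polynomial in $x,\overline x$.

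\subsection{The distance to one component}
We first show that a generic element has an orthogonal decomposition resembling a singular value decomposition.

\begin{lemma}\label{frame}
\begin{enumerate}
\item[(a)] We have $\partial^2_{\nu(q)}f=0$ for every $q\in X$.
\item[(b)] For generic $x$ there are orthonormal $N_1,\ldots,N_d\in V_f$, numbers $s_i>0$ and $\kappa\neq0$ such that $\pi x=\sum s_iN_i$ and, for all $t\in\C^d$ and $y\in V$,
\begin{equation}\label{flat}
f\Big(\sum_it_iN_i\Big)=\kappa\prod_it_i,\qquad
\partial_yf\Big(\sum_it_iN_i\Big)=\kappa\sum_i\inp{y}{N_i}\prod_{j\neq i}t_j.
\end{equation}
\end{enumerate}
\end{lemma}

\pf \emph{Step 1: the conjugates of the distance.} Set $\delta(x):=\dist(x,X)$. On a small ball around a point of $X^\circ$, the function $\delta^2$ is real analytic, and by (\ref{EY}) it is a root of $\chi(\tau,x):=\det(\tau I-M(x)^HM(x))$. So on this ball it is a root of one monic irreducible factor
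\[
h(\tau,x)=\tau^k-e_1(x)\tau^{k-1}+\cdots+(-1)^ke_k(x)
\]
of $\chi$ in $\C[x,\overline x][\tau]$. Put $e_0:=1$. Factors of $\chi$ inherit its weighted homogeneity, so $e_j$ has bidegree $(j,j)$ in $(x,\overline x)$. The roots of $h(\cdot,x)$ are nonnegative. We write them as $s_1^2,\ldots,s_k^2$. For generic $x$ they are positive, distinct and locally smooth.

Let $g\in\C[x,\overline x][\tau]$. If $h$ divides $g$, then $g$ vanishes at every root. If not, their resultant is nonzero, and for generic $x$ the polynomial $g$ vanishes at no root. Thus a rational identity or inequation satisfied by $\delta^2$ on an open set is satisfied by all the roots for generic $x$.

For a simple root $\tau$, the vector $w:=\frac12\,\mathrm{grad}\,\tau=-\partial_{\overline x}h/\partial_\tau h$ and its conjugate are rational in $\tau,x,\overline x$. For $\tau=\delta^2$, the point $p:=x-w$ is the nearest point of $X$. So $\|w\|^2=\tau$, $p\in X^\circ$ and $w\in\C\nu(p)$. Consequently, for generic $x$ and every $i$,
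\begin{equation}\label{crit}
N_i:=\mathrm{grad}\,s_i\mbox{ is a unit vector},\qquad p_i:=x-s_iN_i\in X^\circ,\qquad N_i\in\C\nu(p_i).
\end{equation}

\emph{Step 2: the last two coefficients.} By (\ref{crit}) and continuity, every $s_i$ is at least $\delta$. So $e_k$ vanishes only on $X$. Since $e_k$ divides $\det M\cdot\overline{\det M}$, we have $e_k=\gamma|f|^{2a}$ with $\gamma>0$, $a\geq1$ and $k=ad$.

Let $p\in X^\circ$, and let $x$ be generic and close to $p$. If $s_i(x)$ is small, then (\ref{crit}) and the tubular neighbourhood theorem show that $p_i$ is the point of $X$ nearest to $x$, so $s_i(x)=\delta(x)$. The roots are distinct for generic $x$. Hence $0$ is a simple root of $h(\cdot,p)$, and the small root near $p$ is $\delta^2$.

It follows that $e_k/\delta^2\to e_{k-1}(p)>0$ as $x\to p$, while $|f|/\delta\to\|\nu(p)\|$. So $a=1$ and $k=d$. Scale $f$ so that $e_d=|f|^2$. Then $e_{d-1}=\|\nu\|^2$ on $X^\circ$. Both sides have bidegree $(d-1,d-1)$, so they agree everywhere by Lemma~\ref{pol}. We have obtained
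\begin{equation}\label{key}
\prod_{i=1}^ds_i^2=|f|^2,\qquad \sum_{i=1}^d\frac1{s_i^2}=\frac{\|\nu\|^2}{|f|^2}\quad\mbox{on }V\setminus X.
\end{equation}

\emph{Step 3: proof of (a).} Let $p\in X^\circ$, $\alpha:=\|\nu(p)\|$ and $N:=\nu(p)/\alpha$. Write $f(p+tN)=\alpha t(1+\beta t+O(t^2))$. At $p+tN$ we have $\partial_Nf/f=1/t+\beta+O(t)$, and $\partial_yf/f=O(1)$ for $y\perp N$. So the right side of the second identity in (\ref{key}) is
\[
|t|^{-2}+2\,\mathrm{Re}(\beta/\overline t)+O(1).
\]
By Step 2, the left side is $|t|^{-2}+O(1)$. Hence $\beta=0$, that is, $\partial^2_{\nu(p)}f(p)=0$. Lemma~\ref{pol}, applied to $g(x,\overline y):=\partial^2_{\nu(y)}f(x)$, gives (a). In particular, $f$ and all its derivatives are affine along every line with direction $\nu(q)$, $q\in X$.

\emph{Step 4: the first coefficient.} Keep $p$ and $N$. By (a), for all $t\in\C$ we have $f(p+tN)=\alpha t$ and $\partial_yf(p+tN)=t\,\partial_N\partial_yf(p)$ for $y\perp N$. So $\|\nu\|^2/|f|^2-|t|^{-2}$ is constant on this line for $t\neq0$.

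The number $|t|^2$ is a root of $h(\cdot,p+tN)$ for small $t$, and hence for all $t$. By (\ref{key}), the other $d-1$ roots have a constant product and a constant sum of reciprocals. They are therefore bounded, and so is their sum $e_1(p+tN)-|t|^2$.

Write $e_1(x)=\inp{Qx}{x}$ with $Q$ Hermitian. Letting $t\to\infty$ gives $\inp{QN}{N}=1$. By Lemma~\ref{pol}, $\inp{Q\nu(p)}{\nu(q)}=\inp{\nu(p)}{\nu(q)}$ for all $p,q\in X$, so $\pi Q\pi=\pi$. Taking the gradient of $e_1=\sum s_i^2$ gives $Qx=\sum s_iN_i\in V_f$ for generic $x$. Hence $Q=\pi$ and $\pi x=\sum s_iN_i$.

\emph{Step 5: proof of (b).} By (a) and (\ref{crit}), the form $f(\sum t_iN_i)$ of degree $d$ is affine in each $t_i$. So it equals $\kappa\prod t_i$, and $\kappa\neq0$ because $f(\pi x)\neq0$. In the same way,
\[
\partial_yf\Big(\sum t_iN_i\Big)=\sum_i\mu_i(y)\prod_{j\neq i}t_j
\]
for some linear forms $\mu_i$. Evaluating at $\pi p_i=\sum_{j\neq i}s_jN_j$ and using (\ref{crit}), we get $\mu_i(y)=\kappa_i\inp{y}{N_i}$ for some scalars $\kappa_i$. Now take $y=N_j$ and compare with the derivative of $\kappa\prod t_i$. This gives $\kappa_i\inp{N_j}{N_i}=\kappa\delta_{ij}$. So $\kappa_i=\kappa$ and the $N_i$ are orthonormal. \epf

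By (\ref{flat}) we have $\iota(\sum t_iN_i)=\sum N_i/\overline{t_i}$. Therefore
\begin{equation}\label{invol}
\iota(\iota(x))=\pi x
\end{equation}
for generic $x$, and hence wherever the left side is defined.

\subsection{Partial fractions}
The next lemma is a known property of irreducible polynomials that are affine in each variable. We include the short proof.

\begin{lemma}\label{normal}
The variety $X$ is normal.
\end{lemma}

\pf Choose a basis of $V$ consisting of vectors $\nu(q)$, $q\in X$, and vectors of $V_f^\perp$. By Lemma~\ref{frame}(a), $f$ is affine in each coordinate. By Serre's criterion for hypersurfaces, it suffices to exclude a component of the singular locus of codimension $2$ in $V$.

On such a component, all but two of the coordinates are algebraically independent. Call these $y$ and the other two $t_1,t_2$, and write $f=at_1t_2+b_1t_1+b_2t_2+g$ with coefficients in $\C[y]$. For $y$ in a Zariski dense set, the polynomials $f,\partial_1f,\partial_2f$ have a common zero. Since
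\[
af-\partial_1f\,\partial_2f=ag-b_1b_2
\]
depends only on $y$, it vanishes identically. If $a\neq0$, then $f$ divides one of the nonzero polynomials $\partial_1f,\partial_2f$, which have smaller degree. If $a=0$, the common zeros force $b_1=b_2=g=0$. Both are impossible. \epf

Below, a subscript $f$ indicates the dependence on the irreducible factor, and sums over $f$ run over the distinct factors.

\begin{lemma}\label{split}
There are linear maps $T_f:V\to\C^{n\times n}$ with $T_f=T_f\pi_f$ such that
\[
M(x)^{-1}=\sum_fG_f(x),\qquad G_f(x):=T_f(\iota_f(x))^H.
\]
The matrices $C_f:=M(x)G_f(x)$ and $C'_f:=G_f(x)M(x)$ are constant and form two families of complementary projectors. The map $M(x)$ is the direct sum of its restrictions $M_f(x):\range\,C'_f\to\range\,C_f$. We have $M_f(x)=M_f(\pi_fx)$, and $\det M_f$ is a nonzero multiple of $f^{r}$, where $r$ is the multiplicity of $f$ in $\det M$.
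\end{lemma}

\pf Set $G:=M^{-1}$. By (\ref{EY}), $\|fG\|_2=|f|/\delta$ near each point of $X^\circ$. So $fG$ has no pole along $X$, and $\|fG\|_2=\|\nu\|$ on $X^\circ$. A locally bounded rational function on a normal affine variety is the restriction of a polynomial. Hence there is a polynomial matrix $R_f$, homogeneous of degree $d-1$, with $R_f=fG$ on $X^\circ$. Set $G_f:=R_f/f$. The matrix $G-\sum_fG_f$ has no poles and is homogeneous of degree $-1$, so it is zero.

Take $N_1,\ldots,N_d$ as in Lemma~\ref{frame}(b), and regard $R_f(y+\sum t_jN_j)$ as a polynomial in $y\in V_f^\perp$ and $t\in\C^d$. On the hyperplane $t_i=0$ the argument lies in $X$, so by (\ref{flat}) the norm of this polynomial is $|\kappa|\prod_{j\neq i}|t_j|$. By Liouville's theorem it equals $\kappa H_i\prod_{j\neq i}t_j$ on that hyperplane, with $H_i$ constant and $\|H_i\|_2=1$. A polynomial of degree less than $d$ is determined by its values on the $d$ hyperplanes $t_i=0$. Therefore
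\[
G_f\Big(y+\sum t_iN_i\Big)=\sum H_i/t_i.
\]
Thus $G_f(x)=G_f(\pi x)$ and $\|G_f(x)\|_2\leq\sqrt d\,\|\iota(x)\|$ for generic $x$, and hence for all $x\notin X$.

Now define $T_f(w):=G_f(\iota(w))^H$. This is a rational function of $w$, because the two conjugations cancel, and it is homogeneous of degree $1$. By (\ref{invol}) it is bounded in norm by $\sqrt d\,\|w\|$. So it is linear. Also $T_f=T_f\pi$, and (\ref{invol}) gives $G_f(x)=T_f(\iota(x))^H$.

The polynomial matrices $MR_f$ and $R_fM$ have degree $d$ and vanish on $X$. So $C_f$ and $C'_f$ are constant. We have $G_f=GC_f=C'_fG$ and $\sum C_f=\sum C'_f=I$. For distinct factors $f$ and $g$, the matrix $G_fC_g=C'_fG_g$ can be written with denominator $f$ and also with denominator $g$. It has degree $-1$, so it vanishes. Hence $C_fC_g=0$ and $C'_fC'_g=0$.

Since $C_fM=MC'_f$, the map $M$ splits as stated, and $M_f^{-1}$ is the restriction of $G_f$. In particular, $M_f(x)$ depends only on $\pi x$. Finally, $fM_f^{-1}$ is a polynomial matrix, so $\det M_f$ divides a power of $f$. \epf

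\subsection{The Jordan algebra}
Take a frame from Lemma~\ref{frame}(b) and set $e:=\sum N_i$. Then $f(e)\neq0$ and $\iota(e)=e$. Define $\rho(y):=M_f(e)^{-1}M_f(y)$ for $y\in V_f$. This map is injective, because $\rho(y)=0$ implies $\partial_yf=0$, that is, $y\perp V_f$.

\medskip\noindent{\bf Proof of Theorem~\ref{main}:} The differential at $e$ of $\iota:V_f\to V_f$ is conjugate-linear. Write it as $y\mapsto-y^*$. By (\ref{invol}), $y^{**}=y$. Lemma~\ref{split} gives $\rho(x)^{-1}=L(\iota(x))$ for a conjugate-linear map $L$. Differentiating at $e$ yields $\rho(y)=L(y^*)$. Therefore
\begin{equation}\label{inv}
\rho(x)^{-1}=\rho(\iota(x)^*).
\end{equation}
Putting $x=e-ty$ and expanding in $t$, we see that $\rho(y)^2\in\rho(V_f)$. So $V_f$ is a Jordan algebra with unit $e$ under the product defined by
\[
\rho(y\circ w)=\tfrac12\big(\rho(y)\rho(w)+\rho(w)\rho(y)\big),
\]
and $x^{-1}=\iota(x)^*$. In particular, $e^*=e$.

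Now (\ref{invol}) gives $(x^*)^{-1}=(x^{-1})^*$ near $e$. Taking $x=e-ty$ with $t$ real, we get $(y^*)^2=(y^2)^*$. Hence $E:=\{y\in V_f:y^*=y\}$ is a real Jordan algebra with complexification $V_f$.

Since $\det\rho$ is a multiple of $f^r$, we have $r\inp{y}{\iota(x)}=\Tr(\rho(x)^{-1}\rho(y))$. The values $\iota(x)$ fill a neighbourhood of $e$ in $V_f$, so (\ref{inv}) gives
\begin{equation}\label{trace}
r\inp{y}{w}=\Tr(\rho(y)\rho(w^*))\quad\mbox{for all }y,w\in V_f.
\end{equation}
On $E$ the inner product is thus symmetric, hence real, and it is associative. So $E$ is Euclidean.

An element $x$ is invertible in $V_f$ exactly when $\rho(x)$ is invertible. So $\det_E$ and $f$ have the same zeros in $V_f$, and $\det_E$ is a multiple of a power of $f$. The exponent is $1$, because $\det_E(\sum t_ic_i)=\prod t_i$. Thus $\det_E$ is irreducible of degree $d$, and $E$ is simple. Moreover,
\[
\inp{y}{e}=\inp{y}{\iota(e)}=\partial_y\log f(e)=\mathrm{tr}_E(y),
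\]
so $\inp{y}{w}=\inp{y\circ w}{e}=\mathrm{tr}_E(y\circ w)$ on $E$. The injective homomorphism $\rho$ excludes the octonion case of Theorem~\ref{jnw}.

Hence there is an isometric Jordan isomorphism from $V_f$ onto an elementary space $\J_f$, and it carries $X\cap V_f$ onto the singular matrices. Its composition with $\pi$ is a co-isometry $\Pi_f$. By Lemma~\ref{direct}, $\dist(x,X)=\smin(\Pi_fx)$. Taking the minimum over $f$ and using (\ref{EY}), we obtain (\ref{minform}). The block form follows from Lemma~\ref{split}. \epf

\noindent{\bf Proof of Theorem~\ref{simple}:} Here $r=1$ for each factor $f$. We drop the subscript from $T_f$, $C_f$ and $C'_f$. Let $p\in X^\circ$ and $N:=\nu(p)/\|\nu(p)\|$. By (\ref{EY}), the function
\begin{equation}\label{Phi}
\Phi(t):=t\,M(p+tN)^{-1}
\end{equation}
is holomorphic near $0$ and satisfies $\|\Phi(t)\|_2=1$. By Lemma~\ref{split}, $\Phi(0)=T(N)^H$. Since $r=1$, the matrix $\Phi(0)$ is also a multiple of the adjugate of the singular matrix $M(p)$. So $T(N)=uv^H$ with unit vectors $u,v$.

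By the maximum principle, $v^H\Phi(t)u=1$ for all small $t$. Hence $\Phi(t)u=v$ and $v^H\Phi(t)=u^H$, which give $M(N)v=u$ and $u^HM(N)=v^H$. Therefore
\begin{equation}\label{red}
(M(y)-T(y))\,T(w)^H=0,\qquad T(w)^H(M(y)-T(y))=0
\end{equation}
for $y=w=\nu(p)$. By Lemma~\ref{pol}, (\ref{red}) holds for all $y,w\in V_f$. If $y\perp V_f$, then $T(y)=0$ and
\[
M(y)G_f(x)=M(x+y)G_f(x+y)-M(x)G_f(x)=0,
\]
and similarly $G_f(x)M(y)=0$. So (\ref{red}) holds for all $y,w\in V$.

Taking $y=w=e$ gives $C=T(e)T(e)^H$ and $C'=T(e)^HT(e)$. Thus the projectors in Lemma~\ref{split} are orthogonal, and the splitting of $M$ is unitary. By (\ref{red}), $M_f(y)$ is the restriction of $T(y)$ to $\range\,C'$. So $M_f(e)$ is unitary, and $\rho(y)$ is the restriction of $T(e)^HT(y)$. Hence $\rho(x)^{-1}=\rho(\iota(x))^H$, and (\ref{inv}) gives $\rho(w^*)=\rho(w)^H$. By (\ref{trace}), $\rho$ is an isometry for the Frobenius norm.

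The matrices $\rho(y)$ have size $d$. The $\rho(c_i)$ are $d$ nonzero, mutually orthogonal Hermitian projectors, so we may take them to be the $E_{ii}$. Now apply Lemma~\ref{five} to $\rho(V_f)$. This space is complex and its determinant is irreducible. So it is unitarily equivalent to a single space of full or symmetric type. \epf

\begin{remark}\rm
The proof of Theorem~\ref{simple} uses (\ref{EY}) only near $\Sigma$. So when $D_\lam$ is square-free, proportionality for small relative backward errors already implies proportionality for all $\Pb\in\bS$.
\end{remark}

\begin{remark}\rm
The determinant is irreducible on the $n\times n$ Toeplitz and Hankel matrices \cite{Eis}, and these spaces have dimension $2n-1<n(n+1)/2$ for $n\geq3$. By Theorem~\ref{simple}, for such $n$ no inner product norm makes the polynomials with Toeplitz or Hankel coefficients proportional at any point. This contrasts with the equalities for the spectral norm in \cite{Gra,Rump}.
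\end{remark}

\subsection{The possible constants}
From now on we use the Frobenius norm. For a complex subspace $\T\subset\C^{n\times n}$, let $\PP(\T)$ be the set of polynomials with all coefficients in $\T$. The map $\Pb\mapsto\Pb(\lam)/\|\Lam\|_2$ is a co-isometry from $\PP(\T)$ onto $\T$. So $\PP(\T)$ is proportional at one point with constant $c$ if and only if $\T$ contains a nonsingular matrix and the Frobenius distance from each $Y\in\T$ to the singular matrices in $\T$ is $c\,\smin(Y)$. In that case $\sigma^\bS_\epsilon(\Pb)=\sigma_{\epsilon/c}(\Pb)$ for all $\Pb\in\bS:=\PP(\T)$, and we say that $\T$ \emph{has constant} $c$.

\begin{theorem}\label{const}
The constants of complex subspaces $\T$, over all sizes $n$, form the set
\[
\{c:1\leq c<\sqrt2,\ c^2\mbox{ rational}\}\ \cup\ [\sqrt2,\infty).
\]
If $\T$ has constant $c<\sqrt2$ and its singular matrices form an irreducible variety, then $c=1$ and $\T$ is unitarily equivalent to the space of all matrices or of all symmetric matrices.
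\end{theorem}

\pf Let $V$ be $\T$ with the norm $\|\cdot\|_F/c$, and let $M$ be the inclusion. Then (\ref{EY}) holds. Let $f$ be a factor of $\det M$ of multiplicity $r$, and define $\Phi$ by (\ref{Phi}). As $\Phi$ is holomorphic at $0$, all partial multiplicities of $M(p+tN)$ at $t=0$ are at most $1$. They add up to $r$, so $\dim\ker M(p)=r$.

For $v\in\ker M(p)$ we have $\Phi(t)M(N)v=v$, and hence $\|M(N)v\|_2\geq\|v\|_2$. Therefore
\[
c^2=\|M(N)\|_F^2\geq r.
\]
If $c<\sqrt2$, then every $r$ equals $1$ and Theorem~\ref{simple} applies, with $m=0$. It gives $c^2\|x\|^2=\|M(x)\|_F^2=\sum_j\|\Pi_jx\|^2$, that is, $\sum_j\Pi_j^*\Pi_j=c^2I$. Taking traces,
\[
c^2=\frac{\sum_j\dim\J_j}{\dim\T},
\]
which is rational. In the irreducible case there is one block. Then $\Pi_1$ is bijective and $c=1$.

Conversely, let $Z$ be the cyclic shift of size $n$, let $1\leq k\leq n$, and set $\T:=\{g(Z):\deg g<k\}$. The singular values of $g(Z)$ are the numbers $|g(\omega)|$ with $\omega^n=1$. The Frobenius distance from $g(Z)$ to the hyperplane $g(\omega)=0$ is $\sqrt{n/k}\,|g(\omega)|$. So these banded circulants have constant $\sqrt{n/k}$. For $t\geq1$, the space $\{\diag(Y,tY):Y\in\C^{k\times k}\}$ has constant $\sqrt{1+t^2}$. \epf

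\section{Partial equality of structured pseudospectra}\label{s4}
We now allow structures that couple the coefficients or treat them differently, and we study the set $\Omega(\bS)$.

\begin{theorem}\label{dich}
Let $\bS$ be a complex structure, and suppose that $D_{\lam_0}$ is square-free for some $\lam_0$. Then exactly one of the following holds.
\begin{enumerate}
\item[(a)] The set $\Omega(\bS)$ is contained in a real algebraic curve.
\item[(b)] There are constant unitary $U,W$ and elementary spaces $\J_j$ of full or symmetric type such that each $\Pb\in\bS$ has the form
\[
\Pb(z)=U\,\diag(\Pb_1(z),\ldots,\Pb_\ell(z))\,W,\qquad \Pb_j\in\PP(\J_j).
\]
The maps $\Pi_{j,\lam}:\bS\to\J_j$, $\Pb\mapsto\Pb_j(\lam)$, satisfy $\Pi_{j,\lam}\Pi_{j,\mu}^*=k(\lam,\overline\mu)I$ for a nonzero scalar polynomial $k$ that does not depend on $j$.
\end{enumerate}
In case (b), $\Omega(\bS)=\{\lam:k(\lam,\overline\lam)\neq0\}$ has a finite complement, and $c(\lam)=\|\Lam\|_2/\sqrt{k(\lam,\overline\lam)}$.
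\end{theorem}

\pf Suppose that (b) holds. Where $k(\lam,\overline\lam)\neq0$, Theorem~\ref{main} gives proportionality with the stated constant. At the other points all $\Pb\in\bS$ vanish, so there are finitely many of them. In particular, (a) fails.

Now suppose that (a) fails. The set $\Omega(\bS)$ is semialgebraic by the Tarski--Seidenberg theorem, so it contains a disc. Being square-free is a Zariski open condition on forms of degree $n$, so we may assume that $D_\lam$ is square-free on this disc. For each $\lam$ in the disc, Theorem~\ref{simple} provides $U_\lam$, $W_\lam$ and spaces $\J_j$, which may depend on $\lam$. Set $\K(\lam):=U_\lam(\J_1\oplus\cdots\oplus\J_\ell)W_\lam$. We claim that
\begin{equation}\label{two}
\K(\lam)=\spn\{\Pb(\lam)^{-H}\}=\spn\{\Pb(\lam)\Qb(\lam)^{-1}\Pb(\lam)\},
\end{equation}
where $\Pb,\Qb$ run over the members of $\bS$ that are nonsingular at $\lam$.

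The blocks $(\Pi_j\Pb)^{-1}$ are rational functions of $\Pb$ of degree $-1$, with distinct irreducible denominators. So a linear functional that annihilates all $\Pb(\lam)^{-1}$ annihilates each block separately. The inverses of the elements of $\J_j$ span $\J_j=\J_j^H$, and the first equality follows. The second holds because $Y\K(\lam)^HY=\K(\lam)$ for every nonsingular $Y\in\K(\lam)$.

Replace the inverses in (\ref{two}) by adjugates, and pass to a smaller disc on which $\dim\K(\lam)$ is constant. By (\ref{two}), $\lam\mapsto\K(\lam)$ is both antiholomorphic and holomorphic as a map into a Grassmannian. So it is a constant space $\K$.

The summands $U_\lam\J_jW_\lam$ are determined by $\K$, since they are the spaces $V_f$ attached to the irreducible factors $f$ of the determinant on $\K$. We may therefore fix $U$ and $W$. As $\Pb(\lam)\in\K$ on a disc, this holds for all $\lam$, which gives the block form.

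On the disc, $\Pi_{j,\lam}\Pi_{j,\lam}^*=\|\Lam\|_2^2\,c(\lam)^{-2}I$ for every $j$. The operator $\Pi_{j,\lam}\Pi_{j,\mu}^*$ is a polynomial in $\lam$ and $\overline\mu$, so it is determined by its values for $\mu=\lam$ in the disc. It is therefore scalar and independent of $j$. \epf

\begin{corollary}\label{cor}
Let $\bS$ be a complex structure with $D_{\lam_0}$ irreducible for some $\lam_0$. Suppose that $\bS$ is proportional with the same constant $c$ at all points of a nonempty open set. Then $c=1$, and $\bS$ consists of all polynomials in $\PP$ or, up to a constant unitary equivalence, of all symmetric ones.
\end{corollary}

\pf We are in case (b) with $\ell=1$, and $k(\lam,\overline\mu)=c^{-2}\sum_j\lam^j\overline\mu^j$ by polarization. For $Y\in\J_1$, the polynomial $\Pi_{1,\mu}^*Y\in\bS$ is $k(z,\overline\mu)\,UYW$. These polynomials span $\PP(U\J_1W)$, and this structure has constant $1$. \epf

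\begin{remark}\rm
Theorem~\ref{dich} needs a hypothesis on $D_{\lam_0}$. For any regular $\Pb_0$, the structure $\C\Pb_0$ is proportional at every point that is not an eigenvalue of $\Pb_0$.
\end{remark}

\subsection{$T$-even, $T$-odd and $T$-palindromic polynomials}
Let $\W_+\oplus\W_-$ be an orthogonal decomposition of the scalar polynomials of degree at most $m$, for the Euclidean norm of the coefficients. Let $\bS$ consist of the polynomials whose symmetric part has entries in $\W_+$ and whose skew-symmetric part has entries in $\W_-$. Set
\[
k_\pm(\lam):=\max\{|g(\lam)|^2:g\in\W_\pm,\ \|g\|\leq1\},
\]
so that $k_++k_-=\|\Lam\|_2^2$.

\begin{theorem}\label{teven}
Let $n\geq2$. Then $\lam\in\Omega(\bS)$ exactly in the following cases:
\begin{enumerate}
\item $k_-(\lam)=0$, with $c(\lam)=1$;
\item $k_+(\lam)=0$ and $n$ is even, with $c(\lam)=\sqrt2$;
\item $k_+(\lam)=k_-(\lam)$, with $c(\lam)=\sqrt2$.
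\end{enumerate}
\end{theorem}

\pf Let $\Pi$ be the evaluation map $\Pb\mapsto\Pb(\lam)$. Then $\Pi\Pi^*$ acts as $k_+(\lam)$ on symmetric matrices and as $k_-(\lam)$ on skew-symmetric matrices. If one of these numbers is zero, then $\Pi/\|\Lam\|_2$ is a co-isometry, for the Frobenius norm, onto the symmetric or the skew-symmetric matrices. Lemma~\ref{direct} gives cases 1 and 2. If $k_+(\lam)=0$ and $n$ is odd, then $D_\lam=0$.

If both numbers are positive, then $\Pi$ maps onto $\C^{n\times n}$ and $D_\lam$ is irreducible. By Theorem~\ref{simple}, proportionality holds if and only if $c\,\Pi/\|\Lam\|_2$ is a co-isometry onto $\C^{n\times n}$. This means that $k_+=k_-$ and $c=\sqrt2$. \epf

For $T$-even polynomials, $\W_+$ consists of the even polynomials, and $k_+-k_-=\sum_{j=0}^m(-|\lam|^2)^j$. For $T$-odd polynomials the two spaces are exchanged. For $T$-palindromic polynomials, defined by $A_{m-j}=A_j^T$, the space $\W_+$ consists of the palindromic scalar polynomials, and $k_+-k_-=\sum_{j=0}^m\lam^j\overline\lam^{\,m-j}$. This sum vanishes exactly when $\lam=0$, or when $\lam$ is not real and $\lam^{m+1}$ is real.

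The results are collected in Table~\ref{tab2}. The entries for the unit circle are due to \cite{AA}. The point of the table is that there are no other cases. In particular, for even $m\geq2$ and $n\geq2$, there is no curve on which the $T$-even or $T$-odd pseudospectra are rescaled unstructured pseudospectra for all $\Pb\in\bS$.

\begin{table}[h]
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}\hline
$\bS$ & {\bf points with $c=1$} & {\bf points with $c=\sqrt2$}\\ \hline\hline
$T$-even & $0$ & the unit circle if $m$ is odd\\ \hline
$T$-odd & none & the unit circle if $m$ is odd; $0$ if $n$ is even\\ \hline
$T$-palindromic & $1$; $-1$ if $m$ is even & the lines $e^{i\pi j/(m+1)}\R$, $j=1,\ldots,m$;\\
 & & $-1$ if $m$ is odd and $n$ is even\\ \hline
\end{tabular}
\caption{\label{tab2} All points of $\Omega(\bS)$ for $n\geq2$ and $m\geq1$.}
\end{center}
\end{table}

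\subsection{Hermitian, $H$-even and other real structures}
For real structures the case $c=1$ has a short solution, because a minimal unstructured perturbation in the Frobenius norm has rank one. Set $\kappa_\lam(z):=\sum_{j=0}^m\overline\lam^{\,j}z^j/\|\Lam\|_2^2$.

\begin{theorem}\label{real}
Let $\bS$ be a real structure with $D_\lam\neq0$, and set $\T:=\{\Pb(\lam):\Pb\in\bS\}$. Then $\eta^\bS(\lam,\Pb)=\eta(\lam,\Pb)$ for all $\Pb\in\bS$ if and only if $\kappa_\lam Y\in\bS$ for all $Y\in\T$ and $\T$ is unitarily equivalent to a direct sum of spaces of the five kinds in Lemma~\ref{five}.
\end{theorem}

\pf In such a direct sum, each $Y$ has a singular triple $(\smin(Y),u,v)$ with $uv^H\in\T$. The perturbation $-\smin(Y)\kappa_\lam uv^H$ then proves sufficiency.

Conversely, let $Y=\Pb(\lam)$ be nonsingular, let $\Delta\Pb\in\bS$ be a minimal perturbation, and let $v$ be a unit null vector of $Y+\Delta\Pb(\lam)$. Then
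\[
\smin(Y)\leq\|Yv\|_2=\|\Delta\Pb(\lam)v\|_2\leq\|\Delta\Pb(\lam)\|_F\leq\|\Lam\|_2\nrm{\Delta\Pb}=\smin(Y).
\]
Equality holds throughout. So $\Delta\Pb=-\smin(Y)\kappa_\lam uv^H$ for a singular triple $(\smin(Y),u,v)$ of $Y$. In particular, $uv^H\in\T$.

Replace $Y$ by $Y+tuv^H$ with $t>\|Y\|_2$, and repeat. After $n$ steps we have a singular value decomposition $Y=\sum\sigma_iu_iv_i^H$ with all $\kappa_\lam u_iv_i^H\in\bS$. Hence $\kappa_\lam Y\in\bS$ and $YY^HY\in\T$. By density, both statements hold for all $Y\in\T$. After a unitary equivalence we may assume that $\T$ contains all $E_{ii}$, and hence $I$.

Expanding $(I+tY)(I+tY)^H(I+tY)$ for real $t$ shows that $2Y+Y^H$ and $Y^2+YY^H+Y^HY$ lie in $\T$. So $\T$ contains the Hermitian and skew-Hermitian parts $H$ and $K$ of $Y$. Applying the second inclusion to $H$ and to $K$ gives $H^2,K^2\in\T$. Since $YY^H+Y^HY=2(H^2-K^2)$, we get $Y^2\in\T$. Now Lemma~\ref{five} applies. \epf

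Let $m\geq1$ and take $Y=I$. The condition $\kappa_\lam I\in\bS$ shows that the equalities of \cite{AA} on the real axis for Hermitian polynomials, and on the imaginary axis for $H$-even polynomials, extend to no other point.

\begin{remark}\rm
Real structures with $c>1$ behave differently from complex ones. By the Hoffman--Wielandt inequality, the Frobenius distance from a traceless Hermitian matrix $Y$ of size $n\geq3$ to the singular traceless Hermitian matrices is $\sqrt{n/(n-1)}\,\smin(Y)$. The determinant is irreducible on this space, yet the constant lies strictly between $1$ and $\sqrt2$. So the last assertion of Theorem~\ref{const} fails for real structures.
\end{remark}

\medskip\noindent{\bf Conclusion.} For complex linear structures and inner product norms, proportionality of the structured and unstructured backward errors of an eigenvalue characterizes the structures assembled from four families of Jordan algebras. For the Frobenius norm and coefficientwise structures, $\sqrt2$ separates the range in which $c^2$ must be rational from the range in which every constant occurs. When the determinant is square-free, a complex structure without a constant block form of the kind in Theorem~\ref{dich} can be proportional only on a curve. For real linear structures we have settled the case $c=1$, and the case $c>1$ remains open.

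\end{document}
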